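# The limits of adjusting the descent direction in prediction correction algorithms for convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction-correction algorithm moves along a combination of gradients taken at a few trial points, so it is an explicit Runge–Kutta discretization of the gradient flow. It has been suggested that the best combination is the one of highest order. We study what such combinations achieve in the worst case on $L$-smooth convex functions. The number of gradients per iteration is any fixed integer. The coefficients are predetermined nonnegative numbers that may change at every iteration, and no prediction step exceeds the correction step by more than $4/L$. We prove that no such algorithm has a convergence exponent above $p=\log_2(1+\sqrt2)$, which gradient descent already attains with silver step sizes. For algorithms of order two or more, the exponent is at most 1. For a fixed positive adjustment coefficient and equal prediction and correction steps, the best rate over all step size sequences is exactly $\Theta(1/N)$.

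**Keywords:** Prediction correction algorithm; Adjustment coefficient; Runge–Kutta method; Silver step size; Lower bound

## 1 Introduction

This paper concerns the minimization of a smooth convex function by prediction-correction algorithms. Such an algorithm evaluates the gradient at some trial points, takes a step, and keeps only the new iterate. The extra-gradient algorithm [1] and its improved versions [2] are classical examples.

Li, Han, Wang and Cai [3] study these algorithms in the form
$$z=x-h\nabla f(x),\qquad x^+=x-t\big(\nabla f(x)-\beta(\nabla f(x)-\nabla f(z))\big),\tag{1}$$
and ask which adjustment coefficient $\beta$ is the most efficient. For convex $f$ they prove convergence for all $\beta\in[0,1]$. Their experiments favor $\beta=\frac12$, which they explain by the second order of the trapezoidal formula.

Runge–Kutta methods have been linked to acceleration elsewhere. The method of [4] discretizes an equation with momentum and needs extra smoothness. In [5], the number of stages grows with the condition number. Neither result says what a fixed number of stages can achieve without momentum.

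A comparison of adjustment coefficients should give each of them its best step sizes. For $\beta=0$ the answer is known. Altschuler and Parrilo [6] obtained the rate $O(N^{-p})$ after $N$ iterations, where $p=\log_2(1+\sqrt2)\approx1.27$. After the lower bounds in [7, 8], Ye and Liu [9] proved that this exponent is optimal. Jeong and Hong [10] give the bound $\Omega(N^{-p})$ for all real step sizes. These results do not cover (1), where the algorithm can inspect one point and move to another. For the class studied here, the only earlier lower bound we know is the general bound $\Omega(N^{-2})$ [11].

Our contributions are the following.

- **A silver barrier.** For any fixed number of stages and any $\varepsilon>0$, the worst-case error is $\Omega(N^{-p-\varepsilon})$, however the coefficients vary (Theorem 1). The class includes (1), the classical fourth-order Runge–Kutta method, and Nesterov's method restarted at bounded intervals.
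- **An order barrier.** If every step has order at least two, the error is $\Omega(N^{-1-\varepsilon})$ (Theorem 2). For a fixed method other than Euler's, it is $\Omega(1/N)$ for all step sizes (Theorem 3).
- **The best adjustment coefficient.** With optimized step sizes $h=t$, the choice $\beta=0$ beats every fixed $\beta\in(0,1]$ by a factor of order $N^{p-1}$ in the worst case (Corollary 1).

The outline of the proof comes from the work on gradient descent. Checkpoints and gaps are due to Ma and Chen [7], and sums of local components to Jung, Cho and Yun [8]. Ye and Liu [9] showed that an almost lossless transfer between components leads to the exponent $p$. The new difficulty is that trial points see components intended for later iterations. We handle it by dividing steps into those that behave like gradient steps and those that can be made to amplify the error.

Section 2 describes the algorithms and motivates the construction. Section 3 builds the worst-case functions. Section 4 proves the lower bounds, and Section 5 concludes.

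## 2 Preliminaries

### 2.1 Basic notions and properties

Let $f$ be convex, with a minimizer $x^*$ and an $L$-Lipschitz gradient. By scaling we take $L=1$.

> **Algorithm 1 ($s$-stage prediction correction)**
>
> **Step 0.** Choose $x^0$, $N$, and coefficients $a^k_{ij}$ for $1\le j<i\le s+1$ and $1\le k\le N$. Set $k=1$.
>
> **Step 1.** For $i=1,\dots,s$, compute the *stage* $z^i=x^{k-1}-\sum_{j<i}a^k_{ij}\nabla f(z^j)$.
>
> **Step 2.** Set $x^k=z^{s+1}=x^{k-1}-\sum_{j\le s}a^k_{s+1,j}\nabla f(z^j)$.
>
> **Step 3.** If $k=N$, stop. Otherwise increase $k$ and return to Step 1.

The *nodes* of step $k$ are $c_i^k=\sum_ja^k_{ij}$, and its *length* is $t_k=c^k_{s+1}$. We omit $k$ when the step is clear.

**Assumption 1.**

(i) The coefficients are nonnegative and independent of $f$. They may depend on $N$.

(ii) $c_i^k\le t_k+4$ for all $i$ and $k$.

Iteration (1) has $a_{21}=h$, $a_{31}=(1-\beta)t$ and $a_{32}=\beta t$. The parameter ranges in [3] have $\beta\in[0,1]$ and either $h=t$ or $h<4$, so every predetermined choice from these ranges is covered. Nesterov's method and the heavy-ball method, with nonnegative parameters and a restart every $s$ iterations, are also covered.

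We write $\mathcal E_N$ for the supremum of $f(x^N)-f(x^*)$ over all dimensions, all such $f$, and all $x^0$ with $\|x^0-x^*\|\le1$.

The next lemma collects standard facts on Moreau envelopes [12, Chapter 12].

**Lemma 1.** *Let $\Phi(u,v)\ge0$ be convex, piecewise affine, nondecreasing in $u$ and nonincreasing in $v$. Let $\varphi(w)=\min_y\{\Phi(y)+\|w-y\|^2/(2\mu)\}$. Then $\varphi$ is convex, $0\le\varphi\le\Phi$, and $\nabla\varphi$ is $1/\mu$-Lipschitz. Moreover, $g=\nabla\varphi(w)$ if and only if $g\in\partial\Phi(w-\mu g)$.*

We call $-\partial_v\varphi\ge0$ the *force* on $v$. If $\Phi$ is independent of $v$ for $v\ge v_*$, then the force vanishes for $v>v_*$, whatever the value of $u$.

The *elementary link* with parameters $(\gamma,\kappa,u_*,v_*)$ is the envelope, with $\mu=2$, of
$$\gamma\big(\kappa(u-u_*)-\min\{v,v_*\}\big)_+.$$
Its gradient lies in $[0,\kappa\gamma]\times[-\gamma,0]$, and Lemma 1 gives
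$$\varphi=0\quad\text{if}\quad\kappa(u-u_*)\le\min\{v,v_*\},\tag{2}$$
$$\nabla\varphi=(\kappa\gamma,-\gamma)\quad\text{if}\quad v+2\gamma\le\min\{v_*,\ \kappa(u-u_*)-2\kappa^2\gamma\}.\tag{3}$$

### 2.2 Motivation

This subsection is informal. Where $f$ is affine, Algorithm 1 is gradient descent with step sizes $t_k$. Suppose the iterate is at distance $D$ from the end of an affine piece, and the next steps have total length $S$. With slope $D/S$, these steps bring it to the end. A further gradient step of length $t$ overshoots by $Dt/S$, and this overshoot can serve as the next distance $D$.

A prediction can detect the end of the piece and prevent the overshoot. To do so, it must be far from the iterate and have a large influence on the correction. But we can then place a gradient in a new direction at that trial point, and the correction moves even farther than the overshoot would have.

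Trial points of small influence need care too, because they can reach pieces reserved for later steps. We therefore lower the threshold for a large coefficient as the pieces get farther away.

## 3 Construction of the worst-case functions

Subsection 3.1 sets up the construction. Subsections 3.2 and 3.3 build pieces with a fixed and a rotating gradient, and Subsection 3.4 joins them. Assumption 1 holds throughout.

Fix $s$ and $\eta\in(0,1)$. Choose an integer $m$ with $\alpha=\pi/(2m+2)\le\eta/8$, and put $\lambda=\alpha^2/30$ and $\Lambda=16/\alpha^2$. Choose $\rho_0\in(0,\lambda)$ so small that its first $m$ iterates under $r\mapsto205\sqrt{\Lambda r}$ are below $\lambda$. Then choose
$$0<\xi\le\rho_0^2\exp(-10/\rho_0)/400.$$
In this section, positive constants $c$ and the constants in $O(\cdot)$ depend only on these choices. Finally, let $n$ be sufficiently large, and put
$$\nu=n^{2s^2},\qquad\tau_e=\nu^{2s+1-e}\quad(0\le e\le2s),\qquad M=n^2\nu\tau_0.$$

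### 3.1 Links, blocks and the influence of a stage

Consider one step. A number $\sigma>0$ is a *cut* if no coefficient of the step lies in $(\sigma/n,n\sigma)$. There are at most $s^2$ coefficients, so every interval $[y,\nu y]$ contains a cut. Choose cuts $\sigma_e\in[\tau_e,\tau_{e-1}]$ for $1\le e\le2s$, and put $\sigma_e=\sigma_{2s}$ for $e>2s$.

Define sets $V_e\subset\{1,\dots,s+1\}$ by downward recursion on the stage index. Each $V_e$ contains $s+1$. An index $j\le s$ lies in $V_e$ if $a_{ij}\ge\sigma_e$ for some $i\in V_{e+1}$ with $i>j$. Since $\sigma_e$ is nonincreasing, $V_e\subset V_{e+1}$. Moreover,
$$a_{ij}\le\sigma_e/n\qquad\text{if } j\notin V_e\text{ and } i\in V_{e+1}.\tag{4}$$
The step is *tame* if $c_j\le\xi t$ for all $j\in V_1$ with $j\le s$. Otherwise it is *wild*.

Our functions have the form
$$f(w)=\sum_{l=1}^J\varphi_l(w_{l-1},w_l)+\varphi_{J+1}(w_J),\qquad x^0=(1,0,\dots,0).$$
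Each *link* $\varphi_l$ is an envelope as in Lemma 1, with $\mu\ge2$. It is *active* where its gradient is nonzero. Each coordinate $w_l$ has a *size* $\delta_l>0$. Each link has a *threshold* $\theta_l$ and a *rank* $r\le s-1$, with the following properties.

- **(L1)** $\varphi_l(u,v)=0$ if $u\le\theta_l$ and $v\ge-\delta_l/\sqrt n$. Here $\theta_1=0$, and $\theta_l\ge\delta_{l-1}/\sqrt n$ for $l\ge2$.
- **(L2)** $|\partial_u\varphi_l|\le\delta_{l-1}/\tau_r$ and $|\partial_v\varphi_l|\le\delta_l/\tau_r$.

The last link has rank 0 and no variable $v$. Links of equal parity use disjoint coordinates, so $\nabla f$ is 1-Lipschitz. By (L1), $x^*=0$ is a minimizer and $f(x^*)=0$.

A *block* consists of consecutive steps of total length $S\ge0$, called its *gap*, followed by one step of length $t\ge M$, called its *checkpoint*. Each block receives consecutive links of ranks $0,1,\dots,d$. Let $u$ be the first variable of its first link, $\delta$ the size of $u$, and $\theta$ the threshold of that link. The block *starts at height $D$* if the following hold.

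- **(H1)** Initially $u\ge\theta+D$, and $D\le sn\nu\delta$.
- **(H2)** The preceding link exerts no force on $u$ when $u>\theta$.
- **(H3)** Initially, every later coordinate satisfies $|w_l|\le4s^2(1+1/\xi)\delta_l/n$.

The first block starts at height 1, with $\delta=1$. If a block starts at height $D$ and the next at height $D'$, its *gain* is $D'/D$. We will keep $u>\theta$ at all stages of a block, so earlier coordinates have no effect on it.

Within a block we use local indices. The coordinates after $u$ are $y_0,y_1,\dots$, with sizes $\delta_0,\delta_1,\dots$, and $\psi_e$ is the link between $y_{e-1}$ and $y_e$. The links with $e>d$ are *future links*. A future link $\psi_e$ has rank at most $e-1$. We write $\theta'$ for the threshold of $\psi_{d+1}$.

The next lemma shows that future links have little effect, even if some stages activate them.

**Lemma 2.** *Suppose a step starts with $y_d\le\theta'$ and $y_e=O(\delta_e/n)$ for $e>d$. Let $i\le s+1$, and suppose $y_d\le\theta'$ at every stage $j<i$ in $V_{d+1}$. If $e\ge d$ and $i\in V_{e+1}$, then the future links change $y_e(z^i)$ by at most $2s\delta_e/n$. They do not change it if $e\ge2s$.*

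*Proof.* Stage 1 activates no future link. For $e\ge d+2$, the link $\psi_e$ can become active only after one of its coordinates has moved. Hence stage $j$ activates only links with $e<d+j$, which proves the last claim.

For the bound, we use induction on $i$, together with the assertion that no earlier stage in $V_e$ activates the future link $\psi_e$. By this assertion and (4), the gradients of $\psi_e$ enter $z^i$ with coefficients at most $\tau_{e-1}/n$. By (L2), they change $y_e$ by at most $s\delta_e/n$. The same holds for $\psi_{e+1}$, since $i\in V_{e+2}$. This gives the bound.

If $i\in V_e$ and $e>d$, the bound applies to both $y_{e-1}$ and $y_e$. By (L1), $\psi_e$ is inactive at $z^i$, provided that $y_d(z^i)\le\theta'$ when $e=d+1$. This continues the induction. ∎

In each block below, at most $1+1/\xi$ steps can activate future links, and Lemma 2 applies to each of them. A coordinate is therefore disturbed by at most $2s(1+1/\xi)$ steps before its own block begins. This gives (H3) for every block, so we need only check (H1) and (H2).

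### 3.2 Blocks with a fixed gradient

For $\rho\in\{\rho_0t,2t\}$, the *straight link* is the elementary link with
$$\gamma=\frac{D}{\sqrt{32(S+t)(S+\rho)}},\quad\kappa=\frac{D}{8\gamma(S+t)},\quad u_*=\theta+\frac D4,\quad v_*=\gamma(S+\rho)=\frac{\kappa D}4.$$
We will choose $c\gamma t\le\delta_0\le\gamma t$. Then (2), (H1) and $t\ge M$ give (L1) and (L2) with rank 0.

By Assumption 1, every stage of the block has
$$u\ge\theta+D-\kappa\gamma(S+t+4)\ge\theta+3D/4.$$
So, by (3), the force on $y_0$ equals $\gamma$ whenever $y_0\le v_*-2\gamma$.

The threshold of $\psi_1$ will be at least $\gamma(S+ct)$. The stages in the gap have $y_0\le\gamma(S+4)+O(\gamma t/n)$, so they activate no later link. The checkpoint therefore begins at $y_0=\gamma S+O(\gamma t/n)$.

We first treat a tame checkpoint.

**Lemma 3.** *A block with a tame checkpoint can be given a gain of at least*
$$\frac{t}{12\sqrt{(S+t)(S+\rho_0t)}}.$$

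*Proof.* Use the straight link with $\rho=\rho_0t$, and set $d=0$, $\delta_0=\gamma t$ and $\theta'=v_*$.

Take the stages of the checkpoint that lie in $V_1$, in order. At each, the straight link has moved $y_0$ by at most $\gamma\xi t$. By Lemma 2, future links have moved it by $O(\gamma t/n)$. Thus $y_0\le v_*-\gamma\rho/2$ there. The force is $\gamma$, and the hypothesis of Lemma 2 remains valid.

By (4), the other stages have total weight at most $s\tau_0=O(t/n)$ in the correction. The checkpoint therefore increases $y_0$ by at least $\gamma t(1-O(1/n))$. Conditions (H1) and (H2) hold with $D'=\gamma t/2$. ∎

A wild checkpoint gives a much larger gain.

**Lemma 4.** *A block with a wild checkpoint can be given a gain of at least $c\sqrt n\,t/(S+t)$.*

*Proof.* Use the straight link with $\rho=2t$. Then $\gamma\ge D/(8(S+t))$. The force is $\gamma$ at every stage, because $\psi_1$ can only lower $y_0$. From now on we measure $y_0$ from $\gamma S$.

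*The links.* We define target values $Y_e(i)$ for $i\in V_{e+1}$ and amplitudes $A_e$, starting from $Y_0(i)=\gamma c_i$ and $A_0=\gamma\xi t$.

Given $Y_{e-1}$ and $A_{e-1}$, use the pigeonhole principle to choose $\vartheta_e\in[4^{-s-2}A_{e-1},A_{e-1}/2]$ such that no $Y_{e-1}(i)$ lies in $(\vartheta_e/2,2\vartheta_e)$. Put $\delta_0=\vartheta_1$, and let
$$E_e=\{j\in V_e:\ j\le s,\ Y_{e-1}(j)\ge2\vartheta_e\}.$$
The set $E_1$ is nonempty because the step is wild. If $E_e$ is empty, stop and set $d=e-1$.

Otherwise, let $a^*$ be the largest $a_{ij}$ with $j\in E_e$ and $i\in V_{e+1}$. Since $a^*\ge n\sigma_e$, there is a cut $\sigma$ with
$$\max\{\sigma_e,a^*/(n\nu)\}\le\sigma\le a^*/n.$$
Go through $E_e$ in increasing order, and put $j$ into a set $O_e$ if $a_{jj'}<\sigma$ for all earlier $j'\in O_e$. Let $B(i)=\sum_{j\in O_e,\,j<i}a_{ij}$ and $B=\max_{i\in V_{e+1}}B(i)$.

If $O_e=E_e$, then $B\ge a^*$. Otherwise, every $j\in E_e\setminus O_e$ has $B(j)\ge n\sigma$. In both cases $n\le B/\sigma\le sn\nu$. Define $A_e$ and $\delta_e$ by
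$$A_e/\delta_e=B/\sigma,\qquad A_e\delta_e=\delta_{e-1}\vartheta_e/32.\tag{5}$$
Put $\gamma_e=\delta_e/\sigma$, $\kappa_e=4\delta_e/\vartheta_e$ and $Y_e(i)=\gamma_eB(i)$. Let $\psi_e$ be the elementary link with parameters $(\gamma_e,\kappa_e,\vartheta_e,\sqrt n\,\delta_e)$. Then
$$\max_iY_e(i)=A_e,\qquad\kappa_eA_e=\delta_{e-1}/8,\qquad\kappa_e\gamma_e\le\delta_{e-1}/\sigma,\qquad\delta_{e-1}\le\vartheta_e.\tag{6}$$
So $\psi_e$ satisfies (L1) and (L2), with threshold $\vartheta_e/2$ and rank $e$. The least element of $E_e$ increases strictly with $e$, and $1\notin E_1$. Hence $d\le s-1$.

*The stages.* We prove two statements by induction on $i$.

(a) If $0\le e\le d$ and $i\in V_{e+1}$, then $|y_e(z^i)-Y_e(i)|\le\delta_e/4$.

(b) If $1\le e\le d$, $i\in V_e$ and $i\le s$, then $\nabla\psi_e$ at $z^i$ equals $(\kappa_e\gamma_e,-\gamma_e)$ for $i\in O_e$, and zero otherwise.

For (a), the gradients of $\psi_e$ at earlier stages in $V_e$ contribute exactly $Y_e(i)$. For $e=0$ this contribution comes from the straight link. If $e<d$, the gradients of $\psi_{e+1}$ at stages in $V_{e+1}$ lower $y_e$ by at most $\kappa_{e+1}A_{e+1}=\delta_e/8$. The remaining stages, the future links and the initial value contribute $O(\delta_e/n)$, by (4), Lemma 2 and (H3). Lemma 2 applies with $\theta'=\vartheta_{d+1}$: since $E_{d+1}$ is empty, (a) gives $y_d\le3\theta'/4$ at earlier stages in $V_{d+1}$.

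For (b), write $X=\kappa_e(y_{e-1}(z^i)-\vartheta_e)$ and use (a).

- If $i\notin E_e$, then $X\le-\delta_e\le y_e$, so (2) applies.
- If $i\in E_e\setminus O_e$, then $X=O(\delta_e)$ and $y_e\ge(n-1)\delta_e$, so (2) applies.
- If $i\in O_e$, then $X\ge3\delta_e$ and $y_e\le\delta_e/4+s\delta_e/n$. Both $\gamma_e$ and $\kappa_e^2\gamma_e$ are $O(\delta_e/n)$, so (3) applies.

*The gain.* Since $E_{d+1}$ is empty, $Y_d(s+1)=A_d$. By (a), condition (H1) holds with $D'=A_d/4$. Condition (H2) holds because $\theta'\ge cn\delta_d\ge\sqrt n\,\delta_d$. Finally, (5) gives $A_e\delta_e\ge cA_{e-1}\delta_{e-1}$, and therefore
$$A_d\ge c\,\gamma t\sqrt{A_d/\delta_d}\ge c\sqrt n\,\gamma t.\tag{7}$$
∎

In particular, every block can be given a gain of at least $t/(12(S+t))$.

### 3.3 Blocks with a rotating gradient

A constant loss at every checkpoint would change the exponent. We remove the loss by rotating the gradient near the end of the gap. Put $\rho=\rho_0t$. The *remaining length* at an iterate is $\rho$ plus the total length of the gap steps still to be taken.

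**Lemma 5.** *Suppose the checkpoint is tame and $S>\lambda t$. Suppose that every gap step, of length $t'$, that leaves a remaining length $r\le t$ satisfies*

*(i) $t'<204\sqrt{tr}$;*

*(ii) the step is tame or $t'<\xi t$.*

*Then one link, translated according to the initial value $U\ge\theta+D$ of $u$, gives the gain $(1-4\alpha)t/(S+8\alpha t)$.*

*Proof.* Replacing $f$ by $\gamma^2f(\cdot/\gamma)$ scales all trajectories by $\gamma$ and preserves smoothness. We may therefore assume $D=S+8\alpha t$. Measure $u$ from $U$, and set $d=0$, $\delta_0=t$ and $\mu=\rho/10$.

*The phases.* Put $R_{m+1}=\rho$. For $l=m,\dots,1$, let $R_l$ be the least remaining length that is at least $\Lambda R_{l+1}$. By (i), $R_l\le205\sqrt{t\Lambda R_{l+1}}$. The choice of $\rho_0$ and the inequality $S>\lambda t$ show that these numbers exist and that $R_1\le\lambda t$. Phase $l$ begins at the first iterate with remaining length $R_l$. Phase 0 precedes phase 1, and phase $m$ ends at the checkpoint.

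*The link.* For $0\le l\le m$, let $g_l=(1-\alpha^2)^l(\cos l\alpha,-\sin l\alpha)$. Direct calculation gives $\|g_l-g_{l-1}\|\le2\alpha$ and
$$\langle g_{l-1}-g_l,g_i\rangle\ge0\quad(i\le l),\qquad\langle g_{l-1}-g_l,g_i\rangle\ge\alpha^2/4\quad(i=l-1,l).\tag{8}$$
Both entries of $g_l-g_{l-1}$ are nonpositive. For the second entry, use
$$\frac{\sin((l-1)\alpha)}{\sin l\alpha}\le\cos\alpha-\sin\alpha\tan\alpha\le1-\alpha^2.$$
The first entry of every $g_l$ is at least $\alpha/2$. The entries of $g_m$ are at most $\alpha$ and $-(1-3\alpha)$, respectively.

We define affine functions $\ell_l$ with gradients $g_l$, together with a reference trajectory starting at $(0,0)$. Put $P=(-S,0)$ and $\ell_0(P)=3\alpha^2t$. In phase 0, the reference trajectory takes gradient steps on $\ell_0$, of the given lengths. At the start of phase $l$, fix $\ell_l$ by requiring that $d_l=\ell_l-\ell_{l-1}$ equal $-\mu$ at the current reference point. During phase $l$, take gradient steps on the envelope of $\max\{\ell_{l-1},\ell_l\}$ with parameter $\mu$.

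By (8), $d_l\le-\mu$ at all reference points up to the start of phase $l$. From the end of that phase on,
$$d_l\ge-\mu+\tfrac{\alpha^2}{4}(R_l-R_{l+1})-R_{l+1}\ge\rho.\tag{9}$$
Let $(\bar u,\bar v)$ be the last reference point, and put $\theta'=v_*=\bar v+\rho$. Our link $\varphi$ is the envelope, with parameter $\mu$, of
$$\Phi(u,v)=\max\Big\{0,\ \max_l\ell_l(u,\min\{v,v_*\})\Big\}.$$
The reference points in phases $1,\dots,m$ lie within $2R_1$ of $P$. Hence $|\ell_l(P)-\ell_0(P)|\le m(\mu+4\alpha R_1)\le8R_1$, and
$$2.7\alpha^2t\le\ell_l(P)\le3.3\alpha^2t.\tag{10}$$
It follows that $\Phi=0$ when $u\le-D$ and $v\ge-t/\sqrt n$, which gives (L1). All slopes are at most 1, which gives (L2).

Within distance $2\mu$ of a reference point of phase $l\ge1$, the bounds on the $d_j$ and (10) give $\Phi=\max\{\ell_{l-1},\ell_l\}$. Likewise, $\Phi=\ell_0$ within distance $2\mu$ of the segment traversed in phase 0. By Lemma 1, the reference trajectory is gradient descent on $\varphi$.

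*The gap.* In phase 0, all stages have gradient $g_0$. So the actual and reference iterates differ only by the initial error $O(t/n)$. We show by induction that the error stays below $\rho/10$. Consider a later gap step, of length $t'$.

If $t'<\xi t$, all its stages lie within $2\xi t$ of the iterate. They have $y_0<v_*$ and activate no future link.

If $t'\ge\xi t$, the step is tame, and there are at most $1/\xi$ such steps. As in Lemma 3, its stages in $V_1$ lie within $2\xi t$ of the iterate, and Lemma 2 applies. The other stages and the future links change the correction by $O(t/n)$.

In both cases, the step differs from a gradient step on $\varphi$ by at most $30\xi t'/\rho_0$. A gradient step is $(1+t'/\mu)$-Lipschitz, and these steps have total length at most $t$. The error is therefore at most
$$\exp(10/\rho_0)\big(30\xi t/\rho_0+O(t/n)\big)<\rho/10.$$

*The checkpoint.* Every stage has $u\le\bar u+\rho/10$, and so does its proximal point. Each $d_l$ is nonincreasing in both variables. By (9), $\ell_m$ is the largest of the $\ell_l$ at all these points, after truncating $v$ at $v_*$. So $\partial_u\varphi\le\alpha$, and the stages and their proximal points lie at most $2\alpha t$ below the iterate in the coordinate $u$. By (10), $\ell_m$ stays positive there. These bounds also show that $u>-D$ at every stage of the block.

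Thus the force is at least $1-3\alpha$ at each stage with $y_0\le v_*-\mu$. As in Lemma 3, this includes all stages in $V_1$, and $y_0$ increases by at least $(1-3\alpha)t-O(t/n)$. Its final value is at least $v_*+(1-4\alpha)t$. This proves (H1), and (H2) follows from the truncation. ∎

### 3.4 Joining the blocks

The preceding lemmas reduce a lower bound to a choice of checkpoints.

**Proposition 1.** *Select any set of steps of length at least $nM$, possibly the empty set. They divide the iterations into blocks and a final part of total length $\bar S$. There is a convex $f$ with 1-Lipschitz gradient and $\|x^0-x^*\|=1$ such that*
$$f(x^N)-f(x^*)\ge\frac{D^2}{8(\bar S+M)},\qquad\|\nabla f(x^N)\|\ge\frac{D}{4(\bar S+M)}.$$
*Here $D$ is a product with one factor for each block. Every factor is at least $(1-\eta)t/(S+\eta t)$. For a wild checkpoint, it is at least $c\sqrt n\,t/(S+t)$.*

*Proof.* For a wild checkpoint, Lemma 4 gives both bounds. For a tame checkpoint, there are four cases.

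1. If $S\le\lambda t$, Lemma 3 gives a gain of at least $1/(24\sqrt\lambda)\ge1/\eta$.
2. If a gap step violates (i) of Lemma 5, make it an additional checkpoint. The two resulting blocks have total gain at least
$$\frac{t'}{12S}\cdot\frac{t}{12\sqrt{2tr}}\ge\frac tS.$$
3. If a gap step violates (ii), make it an additional checkpoint. By Lemmas 4 and 3, the total gain is at least $c\sqrt n\,\xi t/(24S)\ge t/S$.
4. Otherwise, use Lemma 5.

An additional checkpoint has length at least $\xi t\ge M$, as required. Let $D$ be the height after the last block. For the last link, take the envelope of $\gamma(u-\theta)_+$ with $\mu=2$ and $\gamma=D/(4(\bar S+M))$. All remaining stages and $x^N$ have $u\ge\theta+3D/4$. At $x^N$, this link has derivative $\gamma$ and value at least $\gamma D/2$. With (H2), this gives both inequalities.

It remains to choose the translations in Lemma 5, since they may affect earlier iterates. Treat each translation $U$ as a parameter in $[\theta+D,\bar U]$, with the $\theta$ and $D$ of its own block. The gradients are bounded independently of these parameters, so we can take $\bar U$ larger than every coordinate of every iterate. Properties (L1) and (L2) hold for all parameter values.

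Map each $U$ to the maximum of $\theta+D$ and the actual value of $u$ at the start of its block. This is a continuous map of a box into itself, so it has a fixed point by Brouwer's theorem. At that point, argue by induction over the blocks. Condition (H1) shows that $U$ equals the actual initial value of $u$, so Lemma 5 applies. ∎

## 4 Lower bounds on the convergence rate

### 4.1 General coefficients

We need an inequality for choosing checkpoints. Lay intervals of lengths
$$\omega_0,b_1,\omega_1,\dots,b_N,\omega_N$$
side by side, where $\omega_j>0$ and $b_j\ge0$. Let $T$ be their total length. For $C\subset\{1,\dots,N\}$, removing the intervals $b_k$ with $k\in C$ leaves pieces of lengths $T_0,\dots,T_{|C|}$. Put
$$H(C)=\prod_iT_i\Big/\prod_{k\in C}b_k\in(0,\infty].$$
In particular, $H(\emptyset)=T$. We call $C$ *optimal* if it minimizes $H$. Fix $q\in(0,1/p)$ and put $\zeta=1-2^{q-1/p}$.

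**Lemma 6.** *If the empty set is optimal, then $T^q+\zeta\sum_kb_k^q\le\sum_j\omega_j^q$.*

*Proof.* The case $N=0$ is trivial. For $N=1$, normalize $T=1$ and write $x=\omega_0$, $y=\omega_1$. Optimality means $b_1\le xy$, or equivalently $(1+x)(1+y)\ge2$. The equality case is the rule for joining step size schedules in [13].

We claim that $x^r+y^r\ge1$ for $r=1/p$. It suffices to take $y=(1-x)/(1+x)$. The function $F(x)=x^r+y^r$ equals 1 at $x=0$ and at $x_0=\sqrt2-1$. Its derivative has the sign of
$$Q(x)=\log\frac{x^{r-1}(1+x)}{y^{r-1}(1+y)}.$$
The derivative $Q'$ has the sign of $2x(1-x)-(1-r)(1+2x-x^2)$. So $Q$ has at most three zeros in $(0,1)$. By the symmetry between $x$ and $y$, at most one lies in $(0,x_0)$. Since $F$ initially increases, $F\ge1$ on $[0,x_0]$, and symmetry proves the claim.

If $x\le y$, then $b_1\le x\le\frac12$. Hence $x^q+y^q\ge1+x^q(1-x^{r-q})\ge1+\zeta b_1^q$, which settles $N=1$.

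For $N\ge2$ we use induction. Fix the $\omega_j$. The set of vectors $b$ for which $\emptyset$ is optimal is closed. It is also bounded. Otherwise, along a sequence, a nonempty set $C$ of entries would tend to infinity while the others stayed bounded, and $H(C)$ would tend to zero. So we may assume that $b$ maximizes $T^q+\zeta\sum b_k^q$ on this set.

If some $b_k=0$, merge its two neighbors and use induction and the subadditivity of $x^q$. Otherwise some nonempty $C$ is optimal, or we could increase $b$.

Suppose such a $C$ is a proper subset. The empty set is optimal within each piece $T_i$. It is also optimal when these pieces are treated as the intervals $\omega$. Applying the induction hypothesis at both levels gives
$$T^q+\zeta\sum_{k\in C}b_k^q\le\sum_iT_i^q\le\sum_j\omega_j^q-\zeta\sum_{k\notin C}b_k^q.$$

Finally, suppose the full set is the only nonempty optimal set. In the variables $x_k=\log b_k$, our point is a local maximum on the level surface of the convex function $G=\sum x_k+\log T$. On this surface, the objective equals the strictly convex function
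$$\Psi=\Big(\prod_j\omega_j\Big)^q\exp\Big(-q\sum_kx_k\Big)+\zeta\sum_k\exp(qx_k).$$
At our point, $\nabla\Psi$ has negative entries and $\nabla G$ has positive entries. Thus $\nabla\Psi+\chi\nabla G=0$ for some $\chi>0$. The point is then the strict minimizer of $\Psi+\chi G$, and hence of $\Psi$ on the surface. The surface has dimension $N-1\ge1$, so this contradicts maximality. ∎

The next lemma removes the hypothesis of Lemma 6 and absorbs the loss $\eta$.

**Lemma 7.** *Suppose $\eta^q\le\zeta(1-\eta)^q$. Given $\bar\omega_0,\dots,\bar\omega_N>0$, put $b_k=(1-\eta)t_k$, $\omega_{k-1}=\bar\omega_{k-1}+\eta t_k$ and $\omega_N=\bar\omega_N$. Then*
$$\min_CH(C)\le\Big(\sum_j\bar\omega_j^q\Big)^{1/q}.$$

*Proof.* We first show that the intersection of two optimal sets $C$ and $C'$ is optimal. Add the end indices $0$ and $N+1$ to both.

Suppose $i<i'<j<j'$, where $i,j$ are consecutive in $C$ and $i',j'$ are consecutive in $C'$. The corresponding pieces are intervals $[a,y]$ and $[a',y']$ with $a<a'<y<y'$. Exchanging the tails of the two sets decreases $H(C)H(C')$, because
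$$(y-a)(y'-a')-(y'-a)(y-a')=(y'-y)(a'-a)>0.$$
So this configuration cannot occur. Consequently, between consecutive common elements, one of the two sets has no element. Both sets are optimal on each such segment, so their intersection is optimal.

Now replace $(t_k)$ by a maximizer of the continuous function $\min_CH(C)$ on $\prod_k[0,t_k]$. If some $k$ belonged to every optimal set, a small decrease of $t_k$ would increase the minimum. Hence the intersection of all optimal sets is empty, and so $\emptyset$ is optimal. Lemma 6 gives
$$T^q\le\sum_j\bar\omega_j^q+\big(\eta^q-\zeta(1-\eta)^q\big)\sum_kt_k^q\le\sum_j\bar\omega_j^q.$$
∎

We can now prove the silver barrier.

**Theorem 1.** *For every $s\ge1$ and $\varepsilon>0$, there is $c=c(s,\varepsilon)>0$ such that, for every $N$ and all coefficients satisfying Assumption 1,*
$$\mathcal E_N\ge c\,N^{-\log_2(1+\sqrt2)-\varepsilon}.$$

*Proof.* Put $q=1/(p+\varepsilon)$ and choose $\eta$ as in Lemma 7. Take $\bar\omega_j=3nM$ for $j<N$, and $\bar\omega_N=W:=3nMN^{1/q}$. Let $C$ be optimal. Then $H(C)\le2^{1/q}W$.

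Let $k\in C$, and let $x,y\ge3nM$ be the lengths of the adjacent pieces. Removing $k$ from $C$ does not decrease $H$, so $b_k(x+y+b_k)\ge xy$. Hence $t_k\ge b_k\ge nM$, and Proposition 1 applies to $C$.

The piece before a checkpoint has length at least $S+\eta t$. The last piece has length $\bar T\ge\bar S+W$. Therefore $D\ge\bar T/H(C)$, and
$$\mathcal E_N\ge\frac{D^2}{8\bar T}\ge\frac{\bar T}{8H(C)^2}\ge\frac{1}{8\cdot4^{1/q}W}.$$
∎

**Remark 1.** The exponent is optimal for every $s$, because Algorithm 1 includes gradient descent with the step sizes of [6]. Some restriction on $s$ is necessary, since a single step with many stages can contain a full run of Nesterov's method.

### 4.2 Coefficients of higher order

A Runge–Kutta step of order at least two satisfies $\sum_ja_{s+1,j}c_j=t^2/2$. We need only the following weaker condition.

**Assumption 2.** There is $\beta_0>0$ such that $\sum_ja^k_{s+1,j}c^k_j\ge\beta_0t_k^2$ for all $k$.

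Take $\eta=\frac12$ and $\xi\le\beta_0/2$. For a tame step, (4) bounds this sum by $\xi t^2+s\tau_0(t+4)$. So, for large $n$, every step of length at least $nM$ is wild. The next lemma selects checkpoints in this situation.

**Lemma 8.** *Let $K(t)\ge2$ be nondecreasing for $t\ge t_*>0$. One can select checkpoints of length at least $t_*$ such that the product of $K(t)t/(S+t)$ over their blocks is at least 1, and the lengths $t_{(1)}\ge t_{(2)}\ge\cdots$ in the final part satisfy*
$$(K(t_{(j)})-1)\,j\,t_{(j)}<\bar S_j:=\sum_{i>j}t_{(i)}\qquad\text{whenever }t_{(j)}\ge t_*.\tag{11}$$

*Proof.* Start with no checkpoints. If (11) fails for some $j$, select the $j$ longest steps of the final part. Their gaps have total length at most $\bar S_j$. By the arithmetic–geometric mean inequality, the product of the new factors is at least
$$\left(\frac{K(t_{(j)})}{1+\bar S_j/(jt_{(j)})}\right)^j\ge1.$$
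The final part now has fewer steps. Repeat until (11) holds. ∎

This yields the order barrier.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal E_N\ge c(s,\beta_0,\varepsilon)N^{-1-\varepsilon}$ for every $\varepsilon>0$.*

*Proof.* Choose $n$ so large that the factor $c\sqrt n$ in Proposition 1 is at least $K=2+1/\varepsilon$. Apply Lemma 8 with this constant $K$ and $t_*=nM$. By (11), $\bar S_{j-1}\le(1+\varepsilon/j)\bar S_j$ whenever $t_{(j)}\ge nM$. The shorter steps have total length at most $nMN$. Hence $\bar S\le nMN(3N)^{\varepsilon}$, and Proposition 1 with $D\ge1$ gives the result. ∎

For a fixed method, the loss $\varepsilon$ can be removed.

**Theorem 3.** *Suppose Assumption 1 holds and $a^k_{ij}=t_k\hat a_{ij}$ for a fixed array $\hat a$. Suppose its nodes satisfy $\hat c_{s+1}=1$ and $\sum_j\hat a_{s+1,j}\hat c_j>0$. Then $\mathcal E_N\ge c(\hat a)/N$ for all step sizes $t_k$.*

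*Proof.* Assumption 2 holds. Fix a large $n$. For $t\ge nM$, the step is wild and every nonzero coefficient exceeds $n\tau_0$. The coefficients in (4) are therefore zero.

Repeat the proof of Lemma 4 with the cut $\sigma=\tau_0$. This loses only the upper bound $B/\sigma\le sn\nu$, which served to establish (L2) for the next link of rank 0. That bound is no longer needed: in Lemma 2, the slopes of future links are multiplied only by the coefficients in (4).

Now $A_d/\delta_d\ge ct/\tau_0$. By (7), the gain is at least $c'\sqrt t\cdot t/(S+t)$, where $c'>0$ depends only on $\hat a$. The conclusion of Proposition 1 holds with these gains.

Apply Lemma 8 with $K(t)=c'\sqrt t$ and a large constant $t_*$. Then (11) gives $t_{(j)}\le t_*+(2\bar S/(c'j))^{2/3}$ for all $j$. Summing over $j$,
$$\bar S\le t_*N+3(2\bar S/c')^{2/3}N^{1/3}.$$
Thus $\bar S=O(N)$, while $D\ge1$. ∎

Finally, we return to the question of [3].

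**Corollary 1.** *Consider (1) with a fixed $\beta\in[0,1]$ and predetermined step sizes $h_k=t_k\ge0$. The infimum of $\mathcal E_N$ over all step sizes is $\Theta(N^{-p})$ if $\beta=0$, and $\Theta(1/N)$ if $\beta>0$.*

*Proof.* The case $\beta=0$ is due to [6, 10]. For $\beta>0$, Theorem 3 gives the lower bound.

For the upper bound, take $h=t=\frac12$. Write $g=\nabla f(x)$, $g'=\nabla f(z)$ and $v=(1-\beta)g+\beta g'$. Since $\|g'-g\|\le\|g\|/2$, we have $\langle g,g'\rangle\ge0$, and the descent lemma gives $f(x^+)\le f(x)-\frac3{16}\|g\|^2$. Cocoercivity of $\nabla f$ gives
$$\langle v,x-x^*\rangle\ge(1-\beta)\|g\|^2+\beta\|g'\|^2\ge\|v\|^2.$$
So $\|x^k-x^*\|\le1$ for all $k$. By convexity, the error $e_k=f(x^k)-f(x^*)$ is at most $\|\nabla f(x^k)\|$. Hence $e_{k+1}\le e_k-\frac3{16}e_k^2$, which gives $e_N\le16/(3N)$. ∎

**Remark 2.** By Proposition 1, the lower bounds of Theorems 1–3 also hold for $\|\nabla f(x^N)\|$. They do not conflict with the experiments in [3], which use bounded adaptive steps on particular problems and show an improvement by a constant factor.

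## 5 Conclusion

Under Assumption 1, the best worst-case exponent of prediction-correction algorithms with a fixed number of stages is $\log_2(1+\sqrt2)$, the same as for gradient descent. Requiring order two or more lowers the exponent to at most 1. Once step sizes are optimized, Euler's formula is therefore polynomially faster in the worst case than the explicit trapezoidal formula and the extra-gradient algorithm.

The results concern the last iterate in unrestricted dimension. We have not removed the loss $N^{\varepsilon}$ in Theorems 1 and 2. Negative coefficients, predictions far beyond the correction, and coefficients chosen adaptively or at random are not covered.
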